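# Sharp Thresholds for the Length of Lasso Continuation Paths with a Feature Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuation method reaches a target Lasso problem through a decreasing grid of regularization parameters. Ndiaye and Takeuchi showed how to choose this grid either to obtain a linear rate on the target or to limit the number of active features. We prove that the two goals are incompatible in the worst case, even for a method that knows the whole solution path and may skip any part of it. We consider problems with $p$ features whose exact support changes one index at a time, and we limit the number of features that enter this support from one grid point to the next. With a budget $k=o(p)$, the shortest grid has $2^{p-o(p)}$ steps in the worst case. For fixed $\varepsilon\in(0,1/4)$ and large $p$, the worst-case length is still exponential at $k=(1/4-\varepsilon)p$ and is $\Theta(\varepsilon^{-3/2})$ at $k=(1/4+\varepsilon)p$. When the budget is a fixed multiple $\rho$ of the current support size, it is $2^{\Theta(p)}$ for $\rho<1$, $\Theta(p^{2/3})$ for the doubling rule $\rho=1$, and $\Theta(\log p)$ for $\rho>1$.

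## 1 Introduction

Sparse solvers are fast when each of their subproblems involves few variables. Our setting is the Lasso [1]. Given observations $y\in\mathbb R^n$ and features $X=[X_1,\dots,X_p]$, it is defined by
$$\hat\beta^{(\lambda)}\in\arg\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1=:P_\lambda(\beta).$$
The solution is zero at $\lambda_{\max}=\|X^\top y\|_\infty$. A continuation method moves from there to the target $\lambda$, hoping that each new solution needs only a few features beyond those of the previous one.

The Lars-Lasso algorithm [2] stops at every change of support. There can be exponentially many changes [3, 4], although only polynomially many after a random perturbation of a design with $n\ge p$ [5]. Grid methods are free to ignore most of them. Wang, Chen and Ramadge [6] bound the length of a grid that controls the diameter of a safe screening region. Ndiaye and Takeuchi [7] give two further designs. The first contracts the target duality gap by a factor $1-r$ per step, where any $r\in(0,1)$ is allowed for the Lasso. The second controls the number of features in the safe active set, and an increment of one gives an analogue of Lars-Lasso. They observe that these objectives compete, and leave their best balance open.

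Counting kinks does not settle this question. The path of Mairal and Yu [3] has $(3^p+1)/2$ segments. However, their Proposition 2 shows that it visits the supports $\{1\},\{1,2\},\dots,\{1,\dots,p\}$ in this order, and ends with full support. A grid can therefore cross it in $p$ steps, adding one feature each time. A lower bound for all grids requires a path with no such shortcut. We are not aware of an earlier bound of this kind.

**Contributions.** We study the shortest grid that respects a budget on the features entering the exact support. For a fixed budget $k$, we find the exact worst-case exponent when $k=o(p)$, and show that exponential length disappears at $k=p/4$ (Proposition 1). For a budget proportional to the support, the threshold is the doubling rule, whose worst-case length is of order $p^{2/3}$ (Proposition 2). Below either threshold, any guaranteed linear rate $r$ is exponentially small in $p$ (Corollary 1). The upper bounds come from codes for asymmetric errors. The lower bounds come from Lasso paths that follow such codes without creating shortcuts between codewords.

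**Notation.** We write $[p]=\{1,\dots,p\}$, $u_+=\max(u,0)$ and $\log=\log_2$. The support of $\hat\beta^{(\gamma)}$ is $S(\gamma)$. The letters $c,C$ denote positive absolute constants.

**Regularity assumption.** All instances have $0<\lambda<\lambda_{\max}$ and satisfy the usual one-at-a-time condition.

> (R) The solution is unique on $[\lambda,\lambda_{\max}]$. On this interval $S(\gamma)$ changes finitely many times, each time by a single index.

Thus none of our lower bounds is caused by ties.

## 2 Problem Setup

A *budget* is a nondecreasing function $b:\{0,1,\dots\}\to[1,\infty)$. A grid $\lambda_{\max}=\lambda_0>\dots>\lambda_T=\lambda$ is *admissible* if
$$|S(\lambda_{t+1})\setminus S(\lambda_t)|\le b(|S(\lambda_t)|)\qquad\text{for all }t<T.\tag{1}$$
Equivalently, some working set of size at most $s+b(s)$, where $s=|S(\lambda_t)|$, contains both the old and the new support. Removing features is free, and nothing is required between grid points. Under (R), an admissible grid always exists.

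We study the length $T$ of the shortest admissible grid, maximized over all instances with $p$ features that satisfy (R). We denote it by
$$T_{\rm add}(p,k)\ \text{ when } b(s)=k,\qquad T_{\rm mul}(p,\rho)\ \text{ when } b(s)=\max(1,\rho s).$$

**Remark (Safe active sets).** Condition (1) describes a perfect screening rule, so lower bounds for it apply to the rule of [7]. Given any approximate solution $\beta_t$, let $\alpha_t=\max(\lambda_t,\|X^\top(y-X\beta_t)\|_\infty)$ and $\theta_t=(y-X\beta_t)/\alpha_t$. The duality gap at $\gamma$ is
$$\mathrm{Gap}_\gamma(\beta_t,\theta_t)=\tfrac12(\alpha_t-\gamma)^2\|\theta_t\|^2+\gamma\big(\|\beta_t\|_1-\theta_t^\top X\beta_t\big).$$
With $r_t(\gamma)=\sqrt{2\,\mathrm{Gap}_\gamma(\beta_t,\theta_t)}/\gamma$, the Gap Safe rule [8] states that
$$S(\gamma)\subset\mathcal A_t(\gamma):=\{j:\ 1-|X_j^\top\theta_t|\le\|X_j\|\,r_t(\gamma)\}.$$
Since $r_t$ is nonincreasing on $(0,\lambda_t]$, the set $\mathcal A_t(\lambda_{t+1})$ contains $S(\lambda_t)\cup S(\lambda_{t+1})$. Any policy that keeps its size at most $s+b(s)$ therefore produces an admissible grid, whatever its stopping rule.

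## 3 Sequential Regularization under a Budget

Call a sequence $C_1,\dots,C_M$ of subsets of $[p]$ *separated* if
$$|C_j\setminus C_i|>b(|C_i|)\qquad\text{for all }i<j.$$
For $b=k$, such a sequence is a code correcting $k$ asymmetric errors [9].

**Lemma 1 (From grids to codes).** *Suppose that every separated sequence has at most $M$ terms. Then every instance satisfying (R) has an admissible grid with at most $2M$ steps.*

Our main results show that Lasso paths come close to this bound.

**Proposition 1 (Fixed budget).**

1. *For all integers $1\le k\le p/4$,*
$$p-C\Big(k\log\frac pk+\log^2p\Big)\le\log T_{\rm add}(p,k)\le p-k\log\frac pk+\log(2p+2).$$
2. *For $\varepsilon\in(0,1/4)$ and $p\ge p_0(\varepsilon)$,*
$$c\,\varepsilon^2p\le\log T_{\rm add}\big(p,\lfloor(\tfrac14-\varepsilon)p\rfloor\big)\le C\varepsilon^2\log(1/\varepsilon)\,p.$$
3. *For $\varepsilon\in(0,1/4)$ and $p\ge p_0(\varepsilon)$,*
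$$c\,\varepsilon^{-3/2}\le T_{\rm add}\big(p,\lfloor(\tfrac14+\varepsilon)p\rfloor\big)\le C\varepsilon^{-3/2}.$$

In particular, a budget $k=o(p)$ can force $2^{p-o(p)}$ steps. For $\log p\le k\le p/4$ and large $p$, item 1 also identifies the second term: $\log T_{\rm add}=p-\Theta(k\log(p/k))$. The order $\varepsilon^{-3/2}$ was found for codes by Polyanskii and Zhang [9]. Item 3 transfers it to solution paths.

### 3.1 Budgets Proportional to the Support

Working sets are often sized relative to the current support. For instance, the pruning variant of Celer [10] uses twice the support size in its iterations at a fixed $\lambda$. With one working set per grid point, this size corresponds to $\rho=1$, which turns out to be critical.

**Proposition 2 (Proportional budget).** *For fixed $\rho>0$ and $p\to\infty$, with constants that depend on $\rho$,*
$$T_{\rm mul}(p,\rho)=\begin{cases}2^{\Theta(p)}&\text{if }\rho<1,\\ \Theta(p^{2/3})&\text{if }\rho=1,\\ \Theta(\log p)&\text{if }\rho>1.\end{cases}$$

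All lower bounds in Propositions 1 and 2 hold with a square invertible design, unit-norm columns, and $\lambda=\lambda_{\max}/2$.

**Consequence for the convergence rate.** A long grid might still reduce the target error early. The next result excludes this, even with inexact iterates.

**Corollary 1 (Loss of the linear rate).** *Fix $\varepsilon\in(0,1/4)$ and take $b=\lfloor(1/4-\varepsilon)p\rfloor$, or fix $\rho\in(0,1)$ and take $b(s)=\max(1,\rho s)$. There is $c'>0$ such that, for all large $p$, some instance satisfying (R), with $\lambda_{\max}=1$ and $\lambda=1/2$, has the following property.*

*On every admissible grid and for every $t\le2^{c'p}$, we have $\lambda_t>3/4$. For these $t$, every $\beta_t$ with $P_{\lambda_t}(\beta_t)-\min P_{\lambda_t}\le1/128$ satisfies*
$$P_\lambda(\beta_t)-\min P_\lambda\ \ge\ \tfrac1{48}\,\mathrm{Gap}_\lambda(0,y).$$

Here $(0,y)$ is the exact primal-dual pair at $\lambda_0$. A guarantee $\mathrm{Gap}_\lambda(\beta_t,\theta_t)\le(1-r)^t\,\mathrm{Gap}_\lambda(0,y)$ on such a grid therefore forces $r=O(2^{-c'p})$.

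## 4 Solution Paths without Shortcuts

We describe hard instances through ReLU networks. A *network* with $d$ neurons and input $x\in[0,\Lambda]$ is given by
$$u_j(x)=q_j+a_jx+\sum_{i<j}W_{ji}h_i(x),\qquad h_j(x)=u_j(x)_+,\qquad j\in[d].$$
Put $\mathrm{On}(x)=\{j:u_j(x)>0\}$ and $\mathrm{Off}(x)=\{j:u_j(x)<0\}$. A pair $x<x'$ is *blocked* if
$$|\mathrm{On}(x')\cap\mathrm{Off}(x)|>b\big(d+3-|\mathrm{Off}(x)|\big).$$
Points $x_1<\dots<x_N$ of $[0,\Lambda]$ are *checkpoints* if $(x,x')$ is blocked whenever $[x,x']\subset[0,\Lambda]$ contains two of them.

**Lemma 2 (From networks to the Lasso).** *Suppose that a network with $d\le p-3$ neurons has $N$ checkpoints. Then some instance satisfying (R) has an invertible $X\in\mathbb R^{p\times p}$ with unit-norm columns, $\|y\|^2\le3$, $\lambda_{\max}=1$, $\lambda=1/2$, and the following property. Each step $[\lambda_{t+1},\lambda_t]$ of an admissible grid contains at most three of the values*
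$$1-\frac{x_i+1}{2(\Lambda+1)},\qquad i\in[N].$$
*In particular, $T\ge N/3$.*

The proof approximates a feedforward computation by the minimizer of an energy with weak feedback, an idea used by Xie and Seung [11]. Triangular complementarity problems were already a source of exponential examples in the work of Murty [12].

The main difficulty is that blocking concerns all real inputs, including those at which the network is between two codewords. A similar requirement defines circuit codes [13]. We split the neurons into *banks* that change their content at different times, so that at most one bank is in transition at any input. The first construction produces exponentially many random words.

**Lemma 3 (Random words).** *Let $m,B\ge1$ and $L\ge3$ be integers. Let $\sigma\in(0,1)$ and $\tau>0$, with $\tau^2LB\ge m+\ln L+1$. There is a network on $[0,2^m-1]$ with $LB$ output neurons and $L(3m+1)$ other neurons such that:*

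1. *whenever $|x-x'|\ge1$, at least $(\sigma(1-\sigma)-\tau-2/L)LB$ outputs lie in $\mathrm{On}(x')\cap\mathrm{Off}(x)$;*
2. *for every $x$, at most $(\sigma+\tau+1/L)LB$ outputs lie outside $\mathrm{Off}(x)$.*

The second construction follows a prescribed list of words, while keeping almost all auxiliary neurons off. We say that a bank $U$ *shows* a set $C$ at $x$ if $U\cap C\subset\mathrm{On}(x)$ and $U\setminus C\subset\mathrm{Off}(x)$.

**Lemma 4 (Prescribed words).** *Let $U_1,\dots,U_L$ be disjoint finite sets, and let $C_0,\dots,C_N$ be subsets of their union. There is a network on $[0,N]$ whose neurons are the elements of the $U_\ell$ and $N+1$ auxiliary neurons, such that at every $x$:*

1. *at most three auxiliary neurons are not off;*
2. *every bank $U_\ell$, with at most one exception, shows $C_{\lfloor x\rfloor}$ or $C_{\lceil x\rceil}$;*
3. *every bank neuron outside $C_{\lfloor x\rfloor}\cup C_{\lceil x\rceil}$ is off.*

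Lemma 3 gives the exponential bounds below the two thresholds. Lemma 4 gives the orders $\varepsilon^{-3/2}$ and $p^{2/3}$. To reach $2^{p-o(p)}$, we spend almost all neurons on a binary counter and use Lemma 3 only to monitor a few checksums.

## 5 Discussions

The tension between sparsity and speed observed in [7] is not an artifact of the Gap Safe radius. It persists with perfect screening, an optimally chosen grid, and a target as large as $\lambda_{\max}/2$.

Our budgets are measured against the exact support at the previous grid point. The lower bounds do not cover a method that keeps all past features for free, or one whose iterates use supports different from the exact ones. The hard instances involve widely separated numerical scales, and we claim no robustness to noise. The upper bounds show that a short grid exists, but they use knowledge of the whole path.

Two questions remain open. One is whether short grids above the thresholds can be found efficiently. The other is the exact exponent for $k=\alpha p$ with $0<\alpha<1/4$.

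## 6 Appendix

We prove the four lemmas first, and then the results of Section 3.

### Proof of Lemma 1

List the successive supports as $V_0=\emptyset,V_1,\dots,V_e$. Set $i_0=0$, and let $i_{t+1}$ be the largest $i$ with $|V_i\setminus V_{i_t}|\le b(|V_{i_t}|)$. By (R) and $b\ge1$, these indices increase until $i_T=e$. They define an admissible grid. By maximality, the sequence $V_{i_0},V_{i_2},V_{i_4},\dots$ is separated. Hence $\lfloor T/2\rfloor+1\le M$. ∎

### Proof of Lemma 2

Adding neurons with $u_j\equiv-1$ preserves blocked pairs, so we assume $p=d+3$.

*Step 1: an empty start.* Extend the input range to $[-1,\Lambda]$ and add a neuron $0$ with $u_0=x$. In each other $u_j$, replace $x$ by $h_0$ and subtract $K_j(h_0-x)$. Nothing changes for $x\ge0$. The earlier $h_i$ are Lipschitz, so we can choose $K_1,K_2,\dots$ successively so large that
$$u_j(x)\le u_j(0)+(1+|u_j(0)|)\,x\qquad\text{for }x\in[-1,0].$$
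Thus $\mathrm{Off}(x)\supset\mathrm{Off}(0)$ for $x\le0$, and all neurons are off at $x=-1$. Write the new network as $h=(q+ax+Wh)_+$, with $W$ strictly lower triangular. Then $q-a<0$ coordinatewise.

*Step 2: a quadratic program.* For $\eta>0$, put
$$D=\mathrm{diag}(\eta^j)_{j=0}^d,\qquad M=D-DW-W^\top D,\qquad E=D^{-1}W^\top D.$$
As $\eta\to0$, we have $D^{-1/2}MD^{-1/2}\to I$ and $E\to0$. So $M$ is positive definite for small $\eta$. Let $w(x)$ minimize $\frac12w^\top Mw-w^\top D(q+ax)$ over $w\ge0$. Its optimality conditions are
$$w\ge0,\qquad g:=D(q+ax)-Mw\le0,\qquad w_jg_j=0.$$
Set $\tilde u=q+ax+Ww+Ew$. Since $D^{-1}g=\tilde u-w$, the conditions say that $w=\tilde u_+$ and $D^{-1}g=\min(\tilde u,0)$.

By induction on the coordinates, the solution of $h=(f+Wh)_+$ is a Lipschitz function of $f$. With its Lipschitz constant $K_W$,
$$\|w-h\|\le K_W\|E\|\,\|w\|\le K_W\|E\|\,(\|h\|+\|w-h\|).$$
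Hence $w\to h$ and $\tilde u\to u$ uniformly on $[-1,\Lambda]$ as $\eta\to0$. Moreover $w=0$ near $x=-1$, because $q-a<0$.

*Step 3: a Lasso problem.* For $\gamma\in[1/2,1]$, let $x(\gamma)=2(\Lambda+1)(1-\gamma)-1$ and write $D(q+ax(\gamma))=f+\gamma f'$. Choose a square matrix $Z$ and a vector $y'$ with $Z^\top Z=M$ and $Z^\top y'=f$. For $\xi>0$, define in $\mathbb R^2\times\mathbb R^{d+1}$ two *anchor* columns $(1,0,0)$ and $(0,1,0)$, together with
$$X_j=(\omega_j/2,\ \omega_j/2,\ \kappa_jZ_j),\qquad\omega_j=1+\xi\kappa_jf'_j,\qquad y=(1,1,\xi y').$$
Here $\kappa_j$ is the positive root of $\omega_j^2/2+\kappa_j^2M_{jj}=1$. It tends to $(2M_{jj})^{-1/2}$ as $\xi\to0$. The design is invertible with unit-norm columns, and $\|y\|^2<3$ for small $\xi$.

Give $X_j$ the coefficient $\beta_j=\xi w_j/\kappa_j$, and give each anchor the coefficient $1-\gamma-\frac12\sum_j\omega_j\beta_j$. For small $\xi$ the latter is nonnegative on $[1/2,1]$, since $w$ is bounded and vanishes near $\gamma=1$. The residual is $R=(\gamma,\gamma,\xi(y'-Zw))$. Both anchors have correlation $\gamma$ with it, and
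$$X_j^\top R=\gamma+\xi\kappa_jg_j .$$
For small $\xi$ this lies in $(0,\gamma]$, and it equals $\gamma$ when $\beta_j>0$. These are the Lasso optimality conditions, and $\lambda_{\max}=1$.

For any response, let $R$ be the optimal residual at $\gamma$ and define
$$\psi_j(\gamma)=|\hat\beta^{(\gamma)}_j|+|X_j^\top R|-\gamma .$$
It is positive exactly when $j\in S(\gamma)$. It is continuous in $(\gamma,y)$, because $X$ is invertible. For our response and every neuron $j$, it equals $\xi w_j/\kappa_j+\xi\kappa_jg_j$, which has the sign of $\tilde u_j(x(\gamma))$.

*Step 4: removing ties.* Let $\delta>0$ be smaller than every gap between checkpoints. Each $\bar x\in[-1,\Lambda]$ has a compact neighbourhood of radius at most $\delta$ on which every $u_j$ that is nonzero at $\bar x$ keeps its strict sign. Fix a finite cover by such neighbourhoods. For small $\eta$, and then small $\xi$, the $\psi_j$ have the same strict signs on the corresponding sets of $\gamma$. By compactness, this survives small perturbations of $y$. So for every $\gamma\in[1/2,1]$ there is $\bar x$ with
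$$|\bar x-x(\gamma)|\le\delta,\qquad\mathrm{On}(\bar x)\subset S(\gamma),\qquad\mathrm{Off}(\bar x)\cap S(\gamma)=\emptyset.\tag2$$

Suppose that $\psi_i(\gamma)=\psi_j(\gamma)=0$ for two distinct features. Let $S$ be the support at $\gamma$, $s$ its sign vector, and $\Pi$ the projector onto the span of $X_S$. Then
$$R=(I-\Pi)y+\gamma X_S(X_S^\top X_S)^{-1}s.$$
Hence the pair $\big(X_i^\top(I-\Pi)y,\ X_j^\top(I-\Pi)y\big)$ is $\gamma$ times a vector from a finite list that does not depend on $y$. The vectors $(I-\Pi)X_i$ and $(I-\Pi)X_j$ are linearly independent, so $y$ lies in a finite union of proper linear subspaces.

Perturb $y$ out of this union and rescale it so that $\lambda_{\max}=1$. At each $\gamma$, at most one $\psi_j$ now vanishes. The path is continuous with finitely many linear pieces, so (R) holds.

*Step 5: counting.* Suppose that $[x(\lambda_t),x(\lambda_{t+1})]$ contains $x_i,\dots,x_{i+3}$. Let $\bar x$ and $\bar x'$ be given by (2) at $\lambda_t$ and $\lambda_{t+1}$, and put $x=\max(\bar x,0)$. Then $x\le x_{i+1}<x_{i+2}\le\bar x'$, so $(x,\bar x')$ is blocked in the original network.

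By (2) and Step 1, $S(\lambda_t)$ avoids $\mathrm{Off}(x)$, and so has at most $d+3-|\mathrm{Off}(x)|$ elements. Also $S(\lambda_{t+1})\supset\mathrm{On}(\bar x')$. Since $b$ is nondecreasing, this contradicts (1). ∎

### Proof of Lemma 3

We combine standard bit extraction, tent-map folding [14] and affine hashing [15]. For $\ell=0,\dots,L-1$, let $n_\ell(x)=\lfloor x+\ell/L\rfloor\in\{0,\dots,2^m-1\}$. Call bank $\ell$ *settled* if the fractional part of $x+\ell/L$ is at most $1-1/(2L)$. At every $x$, at most one bank is unsettled.

*Computing $n_\ell$.* The function $\chi(v)=(2Lv+1)_+-(2Lv)_+$ equals $1$ for $v\ge0$ and $0$ for $v\le-1/(2L)$. Start from $v=x+\ell/L$. For $i=m-1,\dots,0$, subtract $2^i\chi(v-2^i)$ from $v$. In a settled bank, the total amount subtracted is $n_\ell(x)$. This uses $2m$ neurons.

*Hashing.* Draw all $a_\ell,a'_\ell$ independently and uniformly from $[0,2)$. On $[0,1]$, the $j$-th iterate of $v\mapsto2v-4(v-\frac12)_+$ is $\mathrm{dist}(2^jv,2\mathbb Z)$. Applying $m+1$ iterations to $(a_\ell n_\ell+a_\ell')/2^{m+1}$ uses $m+1$ neurons and gives $z_\ell(n_\ell)$, where
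$$z_\ell(n)=\mathrm{dist}(a_\ell n+a'_\ell,\ 2\mathbb Z).$$
For integers $n\ne n'$, the pair $(a_\ell n+a'_\ell,\ a_\ell n'+a'_\ell)$ is uniform modulo $2$. So $z_\ell(n)$ and $z_\ell(n')$ are independent and uniform on $[0,1]$.

*Outputs.* Starting from $z_\ell(n_\ell)$, iterate $B$ times the map
$$F(z)=\frac z{1-\sigma}-\frac{(z-1+\sigma)_+}{\sigma(1-\sigma)}.$$
The $B$ neurons used are the outputs of the bank. The map $F$ sends each of $[0,1-\sigma]$ and $[1-\sigma,1]$ affinely onto $[0,1]$. From a uniform start, the outputs are therefore on independently with probability $\sigma$. Almost surely, they are off otherwise.

Let $C(x)$ be the set of outputs that would be on if every bank computed $n_\ell(x)$ exactly. It depends only on $\lfloor Lx\rfloor$, which takes at most $L2^m$ values. If $|x-x'|\ge1$, then $n_\ell(x)\ne n_\ell(x')$ for all $\ell$. In that case $|C(x')\setminus C(x)|$ is binomial with parameters $LB$ and $\sigma(1-\sigma)$. Likewise, $|C(x)|$ is binomial with parameters $LB$ and $\sigma$.

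By Hoeffding's inequality and a union bound, the inequalities
$$|C(x')\setminus C(x)|\ge(\sigma(1-\sigma)-\tau)LB,\qquad|C(x)|\le(\sigma+\tau)LB$$
hold for all such pairs and for all $x$, except with probability at most $2(L2^m)^2e^{-2\tau^2LB}<1$. Unsettled banks cost at most $2B$ in the first count and $B$ in the second. ∎

### Proof of Lemma 4

Let $\varphi_i(x)=(1-|x-i|)_+$. For $i=0,\dots,N$, the $i$-th auxiliary neuron has
$$u_i=i+1-x-\sum_{j<i}(i+1-j)h_j-\sum_{j\le i-2}h_j .$$
Assume inductively that $h_j=\varphi_j$ for $j<i$. On $[0,N]$ we have $(i+1-x)_+=\sum_{j\le i}(i+1-j)\varphi_j$, so
$$u_i=\varphi_i-(x-i-1)_+-\sum_{j\le i-2}\varphi_j .$$
This equals $\varphi_i$ when $|x-i|\le1$, and is negative elsewhere on $[0,N]$. Thus $h_i=\varphi_i$, and item 1 holds.

For $o\in U_\ell$, set $u_o=\sum_i\pm\ell^{\,i}\varphi_i$, with sign $+$ exactly when $o\in C_i$. At $x=i+v$ with $0\le v<1$, this equals $\ell^{\,i}(\pm(1-v)\pm\ell v)$. Bank $\ell$ therefore shows $C_i$ if $v<1/(\ell+1)$, and shows $C_{i+1}$ if $v>1/(\ell+1)$. Equality holds for at most one $\ell$, which gives item 2. Item 3 follows from the same formula. ∎

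### Proof of Proposition 1: upper bounds

We apply Lemma 1. In a separated sequence, sets of equal size are at Hamming distance at least $2k+2$, and there are $p+1$ possible sizes.

*Item 1.* For a given size, the Hamming balls of radius $k$ around these sets are disjoint. Each has at least $(p/k)^k$ points. Hence $M\le(p+1)2^p(k/p)^k$.

*Item 2.* By [16], a binary code of length $p$ and distance at least $\delta p$, with $0<\delta<1/2$, has at most $2^{(H_2(1/2-\sqrt{\delta(1-\delta)})+o(1))p}$ words, where $H_2$ is the binary entropy. For $\delta=1/2-2\varepsilon$, the argument of $H_2$ is at most $8\varepsilon^2$. Finally, $H_2(8\varepsilon^2)=O(\varepsilon^2\log(1/\varepsilon))$.

*Item 3.* We give a short form of the slicing argument of [9]. Consider $J\ge1$ sets of the sequence. Suppose that their densities $|C_i|/p$ lie in an interval of length at most $\varepsilon+v^2$, at distance at least $v\in[0,1/2]$ from $1/2$. For $i<j$,
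$$|C_i\triangle C_j|=2|C_j\setminus C_i|+|C_i|-|C_j|\ge(\tfrac12+\varepsilon-v^2)p .$$
Let $a$ be their mean density. Counting by coordinates and using concavity, the sum of the distances over ordered pairs is at most $2J^2a(1-a)p\le J^2(\frac12-2v^2)p$. Comparing the two bounds gives $J\le1/(\varepsilon+v^2)$.

Densities within $\sqrt\varepsilon$ of $1/2$ are covered by $O(\varepsilon^{-1/2})$ intervals of length $\varepsilon$. They contribute $O(\varepsilon^{-3/2})$ sets. Densities at distance between $v$ and $2v$ are covered by $O(1/v)$ intervals of length $v^2$, and contribute $O(v^{-3})$ sets. Summing over $v=2^i\sqrt\varepsilon$ gives $M=O(\varepsilon^{-3/2})$. ∎

### Proof of Proposition 1: lower bounds

**Item 2.** Apply Lemma 3 with
$$\sigma=\tfrac12,\quad\tau=\tfrac\varepsilon4,\quad L=\lceil16/\varepsilon\rceil,\quad B=\lfloor(1-\varepsilon)p/L\rfloor,\quad m=\lfloor\varepsilon^2p/100\rfloor .$$
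For large $p$ its hypothesis holds, and $L(3m+1)+3\le\varepsilon p$, so $d\le p-3$. If $x'\ge x+1$, then
$$|\mathrm{On}(x')\cap\mathrm{Off}(x)|\ge(\tfrac14-\tfrac{3\varepsilon}8)\big((1-\varepsilon)p-L\big)>(\tfrac14-\varepsilon)p .$$
The $2^m$ integers of the input range are checkpoints, and Lemma 2 applies.

**Item 3.** We may assume $\varepsilon\le1/32$, since $T\ge1$ covers the other case. We use a product form of the code in [9, Theorem 5]. Put $m=\lfloor1/(32\varepsilon)\rfloor$. For each integer $0\le g\le\sqrt m/2$, draw independently a uniform subset $Y_g\subset[2m]$ of size $m+g$. Let $\Omega$ be the resulting finite uniform probability space.

List the events $\{i\in Y_g\}$, for $i\in[2m]$, by increasing $g$. There are $M\ge m^{3/2}$ of them. Consider the probability that a later event occurs and an earlier one does not. For the same $g$, it is
$$\frac{m^2-g^2}{2m(2m-1)}\ge\frac14+\frac1{16m}.$$
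For $g<g'$, it is
$$\frac{(m-g)(m+g')}{4m^2}\ge\frac{m^2+m-g(g+1)}{4m^2}\ge\frac14+\frac1{16m}.$$
Both are at least $1/4+2\varepsilon$.

Apply Lemma 4 with $L=\lfloor(p-M-3)/|\Omega|\rfloor$ copies of $\Omega$ as banks. The $i$-th word is the $i$-th event, repeated in every bank. If $x'\ge x+2$, then $\lceil x\rceil<\lfloor x'\rfloor$. Hence, for large $p$,
$$|\mathrm{On}(x')\cap\mathrm{Off}(x)|\ge(L-2)(\tfrac14+2\varepsilon)|\Omega|>(\tfrac14+\varepsilon)p .$$
The even integers give at least $M/2$ checkpoints, and Lemma 2 applies.

**Item 1.** Let $m\ge200k$. We build a network with $2^m$ checkpoints and $m+O(k\log(m/k)+\log^2m)$ neurons. A counter enumerates $2^m$ patterns. Weight checks, in the spirit of Berger [17], detect steps that switch off many counter neurons. A linear sketch detects the remaining steps.

*Monitors.* Let a signal be an affine function of existing neurons, with values in an interval of length $2^{m'}-1$. Shift it and feed it to the network of Lemma 3, with $\sigma=\frac12$, $\tau=\frac1{16}$, $L=16$ and $B=k+1+16(m'+4)$. This *monitor* uses $O(k+m')$ neurons. If the signal differs by at least $1$ at $x$ and $x'$, then at least $B>k$ outputs lie in $\mathrm{On}(x')\cap\mathrm{Off}(x)$, so the pair is blocked.

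*The sketch.* Consider the subspaces of $\mathbb R^m$ spanned by at most four coordinate vectors and one vector of $\{0,\pm1\}^m$ with at most $90k$ nonzero entries. Their number $Q$ satisfies $\log Q=O(k\log(m/k))$. We claim that some $A\in\mathbb R^{5\times m}$, with entries bounded in absolute value by a number $1\le H=O(Q\sqrt m)$, satisfies
$$\|Ae\|_\infty\ge16\|e\|_\infty\qquad\text{on each of these subspaces.}\tag3$$

Take a standard Gaussian $5\times m$ matrix. Its restriction to a five-dimensional subspace is a standard Gaussian $5\times5$ matrix. If the least singular value of the latter is at most $s$, one of its columns is within $\sqrt5s$ of the span of the others. This has probability at most $10s$. Take $s=1/(40Q)$ and a union bound over the subspaces, each enlarged to dimension five. By Chebyshev's inequality, some entry exceeds $4\sqrt m$ in absolute value with probability at most $5/16$. Since $1/4+5/16<1$, a good matrix exists, and rescaling it proves the claim.

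*The counter.* Put $\vartheta=1/(2mH)$, $K=1+1/\vartheta$ and $z_*=1+\vartheta=K\vartheta$. For $x\in[0,2z_*]$, define
$$z_1=x-z_*,\qquad h_j=(-z_j)_+,\qquad z_{j+1}=K(|z_j|-1)=K(z_j+2h_j-1),\qquad j\in[m].$$
These are $m$ neurons. For $s\in\{\pm1\}^m$, solve backwards from $z_{m+1}=0$ by $z_j=s_j(1+z_{j+1}/K)$. This gives an input at which $z_j$ has sign $s_j$ and $|z_j|\in[1-\vartheta,1+\vartheta]$ for all $j\in[m]$. These $2^m$ *marked* inputs will be the checkpoints. We need two facts.

**(a)** *For every $x$ there is a set $I(x)$ of at most two indices such that, for $j\notin I(x)$, either $z_j>0$ or $|h_j-1|\le\vartheta$. All $h_j$ are at most $K$, and at most one exceeds $2$.*

If $|z_j|>z_*$, then $z_{j+1}>z_*$. Let $i\le m$ be the last index with $|z_i|\le z_*$. For $j<i$ we have $\big||z_j|-1\big|=|z_{j+1}|/K\le\vartheta$. For $j\ge i+2$ we have $z_j>0$. Finally, $h_i\le2$ and $z_{i+1}\ge-K$. Take $I(x)=\{i,i+1\}\cap[m]$.

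**(b)** *If $[x,x']$ contains two marked inputs, then $\|h(x)-h(x')\|_\infty\ge1/4$.*

Let $j\le m$ be the first index for which $z_j$ takes both strict signs on $[x,x']$. Then $z_j$ is affine there, so its endpoint values are $-\alpha<0$ and $\alpha'>0$ in some order. If $\alpha\ge1/4$, coordinate $j$ proves the claim. Otherwise both marked inputs have $z_j\ge1/2$. They then share their first $j$ signs, so $j<m$, and $\alpha'\ge1/2$. Consequently $h_{j+1}$ exceeds $3K/4$ at one endpoint and is at most $K/2$ at the other.

*The checksums.* Split $[m]$ into $\lceil m/k\rceil$ groups of size at most $k$. Choose unions of groups $R_1,\dots,R_J$, with $J=O(\log(m/k))$, such that for any distinct groups $G,G'$, at least $J/8$ of the unions contain $G$ and avoid $G'$. Uniformly random unions work, since a given pair fails with probability at most $e^{-J/32}$.

Attach a monitor to each of the signals
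$$\frac1k\min\Big(3m,\sum_{j\in R_i}h_j\Big)\quad(i\in[J]),\qquad\qquad(Ah)_i\quad(i\in[5]).$$
Each minimum costs one neuron and lies in $[0,3m/k]$. Each $(Ah)_i$ lies in $[-mHK,mHK]$. The number of added neurons is therefore
$$O\big(J(k+\log(m/k))+\log(mHK)\big)=O\big(k\log(m/k)+\log^2m\big).$$

*Verification.* Suppose that $[x,x']$ contains two marked inputs and that the pair is not blocked. Then every monitored signal changes by less than $1$. Put $e=h(x)-h(x')\in\mathbb R^m$ and $I=I(x)\cup I(x')$. By (a),
$$e=v+e_I+\zeta,\qquad\|\zeta\|_\infty\le2\vartheta.$$
Here $e_I$ is the restriction of $e$ to $I$, the vectors $v$ and $\zeta$ vanish on $I$, and
$$v_j=\mathbf 1[z_j(x)<0]-\mathbf 1[z_j(x')<0]\qquad\text{for }j\notin I.$$
An entry $v_j=-1$ is a neuron of $\mathrm{On}(x')\cap\mathrm{Off}(x)$, so there are at most $k$ of them.

Let $G'$ be the group containing the index with $h_j(x')>2$, or any group if there is no such index. Suppose that $R_i$ avoids $G'$. Its sum at $x'$ is at most $2m$. Its signal changes by less than $1$, so the minimum is not saturated at $x$ either, and $\sum_{j\in R_i}e_j<k$. If $v$ has $n_i$ entries $+1$ in $R_i$, then
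$$k>\sum_{j\in R_i}e_j\ge n_i-k-2|I|-2m\vartheta\ge n_i-k-9 .$$
Thus $n_i\le11k$. Every index outside $G'$ belongs to at least $J/8$ such unions. So $v$ has at most $88k$ entries $+1$ outside $G'$, and at most $90k$ nonzero entries in total.

Now (3) applies to $v+e_I$. By (b), $\|v+e_I\|_\infty\ge\frac14-2\vartheta\ge\frac18$. Hence
$$\|Ae\|_\infty\ge2-2\vartheta mH=1,$$
a contradiction. The marked inputs are therefore checkpoints.

*Conclusion.* Let $\Phi=k\log(p/k)+\log^2p$. Choose an absolute constant $C_0\ge200$ such that the network has at most $m+C_0\Phi-3$ neurons whenever $200k\le m\le p$. If $\lceil C_0\Phi\rceil\le p/2$, take $m=p-\lceil C_0\Phi\rceil$. Then $m\ge200k$, and Lemma 2 gives $T\ge2^m/3$. Otherwise the claimed bound follows from $T\ge1$, for $C$ large enough. ∎

### Proof of Proposition 2

**Case $\rho<1$.** The sets of a separated sequence are distinct, so $T\le2^{p+1}$. For the lower bound, apply Lemma 3 with
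$$\sigma=\frac{1-\rho}2,\quad\tau=\frac{\sigma^2}8,\quad L=\Big\lceil\frac{12}{\sigma^2}\Big\rceil,\quad B=\Big\lfloor\frac p{2L}\Big\rfloor,\quad m=\Big\lfloor\frac{\sigma^4p}{200}\Big\rfloor .$$
For large $p$ its hypothesis holds and $d\le p-3$. We have $\sigma(1-\sigma)-\rho\sigma=\sigma^2$ and $L\le13/\sigma^2$. For $x'\ge x+1$, it follows that
$$\begin{aligned}|\mathrm{On}(x')\cap\mathrm{Off}(x)|-\rho\big(d+3-|\mathrm{Off}(x)|\big)&\ge\Big(\sigma^2-2\tau-\frac3L\Big)LB-L(3m+1)-3\\&\ge\Big(\frac14-\frac{39}{200}\Big)\sigma^2p-O_\rho(1).\end{aligned}$$
This exceeds $1$ for large $p$. The $2^m$ integers are checkpoints, and Lemma 2 applies.

**Case $\rho>1$.** A separated sequence has $|C_2|\ge2$ and $|C_{i+1}|>\rho|C_i|$. It therefore has $O(\log p)$ terms. Conversely, take $X=I$, $\lambda=1/2$, and distinct $y_j\in(1/2,1]$ with maximum $1$. An admissible step multiplies $|S|+1$ by at most $1+\rho$, and the final support is $[p]$. Hence $T\ge\log(p+1)/\log(1+\rho)$.

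**Case $\rho=1$, upper bound.** In a separated sequence,
$$|C_i\cap C_j|<|C_j|-|C_i|\qquad\text{for }i<j.$$
Sizes increase strictly, so at most $p^{2/3}+1$ sets have size below $p^{2/3}$.

Let $p^{2/3}\le s\le p$, and split $[s,2s)$ into $\lceil2p/s\rceil$ intervals of length at most $s^2/(2p)$. Suppose that $J$ sets have their sizes in one interval, and let $\Sigma\ge Js$ be the sum of these sizes. By Cauchy–Schwarz,
$$\frac{\Sigma^2}p\le\sum_{i,j}|C_i\cap C_j|\le\Sigma+\frac{J^2s^2}{2p}\le\Sigma+\frac{\Sigma^2}{2p}.$$
Thus $\Sigma\le2p$ and $J\le2p/s$. The range $[s,2s)$ contributes $O(p^2/s^2)$ sets. Summing over $s=2^ip^{2/3}$ gives $O(p^{2/3})$, and Lemma 1 applies.

**Case $\rho=1$, lower bound.** We encode affine functions over a finite field by their graphs, as in [18], and let the words grow slowly. For large $p$, Bertrand's postulate gives a prime $q\ge cp^{1/3}$ with $3q^3\le p$. Take $L=q^2$ banks, each a copy of $\{0,1\}\times\mathbb F_q$, and let $N=\lfloor q^2/5\rfloor$.

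Write $a\in\{0,\dots,N\}$ as $a=gq+e$ with $0\le g,e<q$. In each bank $\ell\le5a$, the word $C_a$ contains the single element
$$(g\bmod2,\ \ g\ell+e\bmod q).$$
It contains nothing in the other banks.

If $1\le a'-a\le q$, then $C_a$ and $C_{a'}$ are disjoint. Indeed, either $g'=g$ and $e'\ne e$, or $g'=g+1$. If $a'-a>q$, then $g\ne g'$ in $\mathbb F_q$. The two words can then agree only for one residue of $\ell$ modulo $q$, so $|C_a\cap C_{a'}|\le q$.

Apply Lemma 4. The network has $2q^3+N+1\le p-3$ neurons. Let $x'\ge x+15$, $i=\lfloor x\rfloor$ and $\Delta=\lfloor x'\rfloor-i\ge15$. At $x$, only the first $5(i+1)$ banks can contain a neuron that is not off. Each contains at most one, except that the exceptional bank may contain two. Counting the auxiliary neurons too,
$$d+3-|\mathrm{Off}(x)|\le5(i+1)+1+3+3=5i+12 .$$

Among the first $5(i+\Delta)$ banks, discard the at most two that are exceptional at $x$ or $x'$. Each remaining bank has a neuron that is on at $x'$. This neuron is off at $x$ unless it lies in
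$$(C_{\lfloor x\rfloor}\cup C_{\lceil x\rceil})\cap(C_{\lfloor x'\rfloor}\cup C_{\lceil x'\rceil}).$$
That intersection is empty if $\Delta<q$, and has at most $4q\le4\Delta$ elements otherwise. Hence
$$|\mathrm{On}(x')\cap\mathrm{Off}(x)|\ge5(i+\Delta)-2-4\Delta\ge5i+13,$$
and the pair is blocked. The multiples of $15$ in $[0,N]$ are checkpoints. Lemma 2 gives $T\ge N/45=\Omega(p^{2/3})$. ∎

### Proof of Corollary 1

Use the instance built for item 2 of Proposition 1, or for the case $\rho<1$ of Proposition 2. In both, $\Lambda=2^m-1$, the integers are checkpoints, and $m$ grows linearly with $p$. Exactly $2^{m-1}$ checkpoints correspond to parameters in $[3/4,1]$. By Lemma 2, $\lambda_t>3/4$ whenever $3t<2^{m-1}$. This holds for all $t\le2^{c'p}$ if $c'$ is small enough and $p$ is large.

For $\gamma\le\lambda_{\max}$, we have $\|X^\top(y-X\hat\beta^{(\gamma)})\|_\infty=\gamma$. Since the columns have unit norm,
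$$\|X(\hat\beta^{(\lambda_t)}-\hat\beta^{(\lambda)})\|\ge\lambda_t-\lambda>\tfrac14 .$$
The optimality conditions give $P_\gamma(\beta)-\min P_\gamma\ge\frac12\|X(\beta-\hat\beta^{(\gamma)})\|^2$ for all $\beta$. At $\gamma=\lambda_t$, this yields $\|X(\beta_t-\hat\beta^{(\lambda_t)})\|\le1/8$. Thus $\|X(\beta_t-\hat\beta^{(\lambda)})\|\ge1/8$, and the same inequality at $\gamma=\lambda$ yields
$$P_\lambda(\beta_t)-\min P_\lambda\ge\tfrac1{128}.$$
Finally, $\mathrm{Gap}_\lambda(0,y)=\|y\|^2/8\le48/128$. ∎
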